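# Counting the Violated Equations of an Absolute Value Equation using Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many of the $N$ equations of $Ax-|x|=b$ may have to be violated when the singular values $s_1\le\dots\le s_N$ of $A$ satisfy $s_1<1$. We prove that the worst case, over all matrices with these singular values and all $b$, equals
$$\kappa(s)=\sum_{j=1}^N\frac{1-s_1^2}{1-2s_1^2+s_j^2}$$
up to absolute constant factors. For rational data, a point violating at most $3\kappa(s)$ equations is computed in polynomial time. Unless NP = RP, this order cannot be improved in polynomial time even on solvable equations, when the singular values are bounded below by prescribed, efficiently computable lists. For one zero singular value and all the others equal to a large $\sigma$, the worst case lies between $(2/\pi-o(1))N/\sigma^2$ and $N/\sigma^2+1$.

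**Keywords:** absolute value equation; violated equations; singular values; restricted invertibility; hardness of approximation

**AMS Subject Classification:** 90C33; 90C59; 90C60; 15A18

## 1 Introduction

Given $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$, we regard the absolute value equation
$$Ax-|x|=b \tag{AVE}$$
as a system of $N$ scalar equations. We denote by $\nu(A,b)$ the least number of them violated by a point $x\in\mathbb R^N$.

Mangasarian and Meyer [14] proved that $\nu(A,b)=0$ when all singular values of $A$ exceed 1. For general $A$, deciding solvability is NP-hard [13]. The smoothing method of Abdallah, Haddou and Migot [1] was tested on both kinds of matrices. One of its penalties tends to the number of violated equations, and this number is recorded in the experiments, where it never exceeds one for that method. This suggests a question: *when the singular values no longer guarantee all the equations, how many do they still guarantee?*

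The solvability criteria surveyed in [8] concern the whole system. Infeasible systems have been corrected by perturbations of small norm [10], whereas $\nu(A,b)$ is the least number of entries of $b$ that must be changed. For linear systems, the corresponding minimization problem is studied in [2]. We know of no earlier estimate of $\nu(A,b)$ by singular values outside the solvable case.

Our aim is to answer the question, up to absolute constants, for every list $s=(s_1,\dots,s_N)$ with $0\le s_1\le\dots\le s_N$. Let $\nu^*(s)$ be the maximum of $\nu(A,b)$ over all $A$ with singular values $s$ and all $b$. For $s_1<1$, set
$$r=1-s_1^2,\qquad \kappa(s)=\sum_{j=1}^N\frac{r}{r+s_j^2-s_1^2}.$$
Our main result is
$$10^{-14}\,\kappa(s)\le\nu^*(s)\le2\,\kappa(s). \tag{1}$$
With the function $\theta^1_r(t)=t/(t+r)$ of [1], we have $\kappa(s)=N-\sum_j\theta_r^1(s_j^2-s_1^2)$. Thus $\kappa(s)$ is a smoothed multiplicity of the smallest singular value. It can be much larger than the number of singular values below 1. For instance, with $s=(0.99,10,\dots,10)$, a fixed positive fraction of the equations may have to be violated.

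The upper bound combines two known tools. The first is restricted invertibility [3, 18], in the form given by Ravichandran [16]. The second is a solvability criterion for underdetermined equations due to Chen, Li and Li [4]. The main work lies in showing that no other method does better than this combination by more than a constant factor.

Section 2 relates $\nu(A,b)$ to the programs of [1]. Sections 3 and 4 prove the two inequalities in (1). Section 5 gives the computational lower bound for solvable equations, and Section 6 treats an example with much closer constants.

## 2 AVE as a Counting Problem

Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $A$ are $\sigma_1(A)\le\dots\le\sigma_N(A)$. We write $\mathbb R^S$ for the vectors supported on $S$, and $A_S$ for the rows of $A$ indexed by $S$.

The complementarity formulation of [1] has the constraints $A(x^+-x^-)-(x^++x^-)=b$ and $x^\pm\ge0$. With $x=x^+-x^-$, they describe the polyhedron
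$$\mathcal P=\{x: Ax-b\ge|x|\},\qquad x^\pm=(Ax-b\pm x)/2 .$$
A point of $\mathcal P$ violates equation $i$ exactly when $x_i^+x_i^->0$. Hence the penalty $\sum_i[\theta_r(x_i^+)+\theta_r(x_i^-)-\theta_r(x_i^++x_i^-)]$ of [1] tends to the number of violated equations as its parameter tends to zero.

The method starts by minimizing $e^T(x^++x^-)$ over $\mathcal P$. Singular values already control the count at this starting point.

**Proposition 2.1.** *If $\sigma_1(A)>1$, every minimizer of $e^T(x^++x^-)$ over $\mathcal P$ violates at most $N/\sigma_1(A)^2$ equations.*

*Proof.* The program minimizes $e^T(Ax-b)$ subject to $(A-I)x\ge b$ and $(A+I)x\ge b$. Let $p,q\ge0$ be its multipliers and set $w=p+q$. Then $A^T(w-e)=p-q$, so $w\ne0$ and $\sigma_1(A)\|w-e\|\le\|w\|$.

If $m$ equations are violated, complementary slackness gives $m$ zero entries in $w$. Hence $(e^Tw)^2\le(N-m)\|w\|^2$, and
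$$\|w-e\|^2\ge\|w\|^2-(e^Tw)^2/N\ge (m/N)\|w\|^2 .$$
The two estimates give the result. □

In particular, this linear program is exact when $\sigma_1(A)>\sqrt N$. This explains why it solved all the uniquely solvable random problems of [1], which have $\sigma_1(A)\ge N$.

With one small singular value, however, we must be prepared to leave $\mathcal P$.

*Remark 1.* Let $\sigma>1$ and $N=2p+1$. In the unknowns $(u,v,t)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, consider
$$\sigma v-|u|=-e,\qquad \sigma u-|v|=0,\qquad -\sigma e^Tu-|t|=0 .$$
Here $\sigma_2(A)\ge\sigma$ and $\mathcal P=\{0\}$. The origin violates $p$ equations, although the first $2p$ equations have a common solution by [14].

## 3 Upper Estimate and Algorithm

We delete rows until the remaining ones have all their singular values above 1, and then solve the remaining equations. The first lemma is the barrier step of [16, Section 3]. We include a short proof.

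**Lemma 3.1.** *Let $H$ be symmetric positive definite, of order at least 2, and let $\delta>0$ satisfy $\operatorname{tr}H^{-1}\le1/\delta$. For some $i$, deleting row and column $i$ of $H-\delta I$ gives a positive definite matrix $H'$ with $\operatorname{tr}(H')^{-1}\le1/\delta$.*

*Proof.* All eigenvalues of $H$ exceed $\delta$, so $W=(H-\delta I)^{-1}$ is positive definite. Let $w_j$ be its eigenvalues and set $\tau=\operatorname{tr}W^2/\operatorname{tr}W$. Choose $i$ with $(W^2)_{ii}/W_{ii}\ge\tau$. Block inversion gives
$$\operatorname{tr}(H')^{-1}=\operatorname{tr}W-(W^2)_{ii}/W_{ii}\le\operatorname{tr}W-\tau .$$
By the Cauchy–Schwarz inequality,
$$\frac1\delta\ge\operatorname{tr}H^{-1}=\sum_j\frac{w_j}{1+\delta w_j}\ge\frac{\operatorname{tr}W}{1+\delta\tau}.$$
Thus $\operatorname{tr}W-\tau\le1/\delta$. □

The existence statement in the next lemma is a special case of [4, Corollary 3.1].

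**Lemma 3.2.** *If $A_SA_S^T\succ I$, the equations indexed by $S$ have a common solution. For rational data, one can be computed in polynomial time.*

*Proof.* The right inverse $A_S^\dagger=A_S^T(A_SA_S^T)^{-1}$ has norm less than 1. Let $B$ consist of its rows indexed by $S$. If $u=B(|u|+b_S)$, then $x=A_S^\dagger(|u|+b_S)$ satisfies $x_S=u$ and $A_Sx-|x_S|=b_S$.

Finding $u=u^+-u^-$ is the linear complementarity problem
$$u^+=Mu^-+(I-B)^{-1}Bb_S,\qquad 0\le u^+\perp u^-\ge0,$$
where $M=(I-B)^{-1}(I+B)$. For $z=(I-B)v\ne0$, we have $z^TMz=\|v\|^2-\|Bv\|^2>0$. Such a problem is solvable and is equivalent to a convex quadratic program [5], which can be solved exactly in polynomial time [11]. □

**Theorem 3.3.** *For every $a>\max(0,1-\sigma_1(A)^2)$ and every $b$, some point violates at most*
$$\sum_{j=1}^N\frac{a}{a-1+\sigma_j(A)^2} \tag{2}$$
*equations. It can be computed in polynomial time from rational $A,b,a$. In particular, if $s_1<1$ and $\sigma_j(A)\ge s_j$ for all $j$, then $\nu(A,b)\le2\kappa(s)$.*

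*Proof.* Set $H=AA^T+(a-1)I$, $\delta=1/\operatorname{tr}H^{-1}$ and $m=\lfloor a/\delta\rfloor$. Then $m$ is the integer part of (2), and we may assume $m<N$.

Apply Lemma 3.1 $m$ times. We obtain a set $S$ of $N-m$ indices such that $A_SA_S^T+(a-1-m\delta)I$ is positive definite and its inverse has trace at most $1/\delta$. Its eigenvalues are therefore at least $\delta$, and
$$A_SA_S^T\succeq(1-a+(m+1)\delta)I\succ I .$$
All the matrices inverted are shifted principal submatrices of $H$, so the selection takes polynomial time. Lemma 3.2 now gives the point. The last assertion follows by taking $a=2r$. □

*Remark 2.* Let $s$ be the exact list of singular values of a rational matrix, with $s_1<1$. Then $r$ may be irrational. Bisection with tests of positive definiteness finds a rational $a\in[2r,3r]$ in polynomial time, and (2) is then at most $3\kappa(s)$.

*Remark 3.* For $A=\operatorname{diag}(s)$ and $b=e$, every equation with $s_j\le1$ is unsolvable. Letting $a\searrow0$ in (2), we conclude that for $s_1=1$ the number $\nu^*(s)$ is exactly the multiplicity of $s_1$.

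## 4 Lower Estimate

We now build equations that remain inconsistent after any small set of them is removed. Inconsistency will be shown by adding the remaining equations with nonnegative weights. Three lemmas prepare Theorem 4.4.

Let $n\ge16$ be a power of two, let $0=\rho_1\le\rho_2\le\dots\le\rho_n$, and set
$$k=\sum_{j=1}^n\frac1{1+\rho_j^2}.$$
Start from the interval $\{1,\dots,n\}$ and repeatedly halve a largest interval. The $j$th partition has $j$ intervals, each of size at most $2n/j$. For $j=n/2$, it consists of the *pairs* $\{2i-1,2i\}$.

Let $\Pi_j$ be the orthogonal projection that averages over the intervals of the $j$th partition, let $\Pi_0=0$, and define
$$R=\sum_{j=1}^n\rho_j(\Pi_j-\Pi_{j-1}).$$
This symmetric matrix has eigenvalues $\rho_j$ and satisfies $Re=0$. Such eigenbases and their sign properties go back to Soules [17] and to [6].

The first lemma provides the weights. Its proof is the truncation argument used for capacities in potential theory.

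**Lemma 4.1.** *For every $T\subset\{1,\dots,n\}$, there is $f\in[0,1]^n$, constant on pairs and equal to 1 on $T$, such that*
$$\|f\|^2+\|Rf\|^2\le 4n\,\#T/k .$$

*Proof.* Set $K=I+R^2$, $\mu_j=(1+\rho_j^2)^{-1}$ and $\mu_{n+1}=0$. Summation by parts gives
$$K=I+\sum_{j<n}(\rho_{j+1}^2-\rho_j^2)(I-\Pi_j),\qquad K^{-1}=\sum_{j\le n}(\mu_j-\mu_{j+1})\Pi_j .$$
So $Ke=e$, the off-diagonal entries of $K$ are nonpositive, and $K^{-1}$ is entrywise nonnegative. Moreover,
$$(K^{-1})_{ii}\ge\sum_j(\mu_j-\mu_{j+1})\frac{j}{2n}=\frac k{2n}.$$

Let $T'$ be the union of the pairs meeting $T$. Put $h=(2n/k)K^{-1}\mathbf 1_{T'}$ and $f=\min(h,e)$. Then $f\in[0,1]^n$ and $f=1$ on $T'$. Since $K^{-1}$ commutes with $\Pi_{n/2}$, both $h$ and $f$ are constant on pairs.

The vector $h-f$ is nonnegative and is supported where $f_i=1$. At those indices, $(Kf)_i\ge(Ke)_i>0$. Therefore
$$f^TKf\le f^TKh=2n\,\#T'/k\le4n\,\#T/k .\qquad\square$$

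The second lemma is a form of Kashin's theorem [9], proved by the classical volume argument [19].

**Lemma 4.2.** *Fix at most $2^n$ subspaces of $\mathbb R^n$, each of dimension at most $n/2$. With probability at least $1-8^{-n}$, a uniformly random orthogonal matrix $G$ satisfies $\|G\zeta\|_1\ge5\cdot10^{-5}\sqrt n\,\|\zeta\|$ on all of them.*

*Proof.* Set $\tau=10^{-4}$ and fix a unit vector $\zeta$. The probability that $\|G\zeta\|_1\le\tau\sqrt n$ is at most the volume of the $\ell_1$ ball of radius $\tau\sqrt n$ divided by the volume of the Euclidean unit ball. The latter contains a cube of side $2/\sqrt n$, so this ratio is at most $\tau^nn^n/n!\le(3\tau)^n$.

The unit sphere of each subspace has a $\tau/2$-net of size at most $(1+4/\tau)^{n/2}\le201^n$. Thus all net points satisfy $\|G\zeta\|_1>\tau\sqrt n$, except with probability $(2\cdot201\cdot3\tau)^n\le8^{-n}$. Since $\zeta\mapsto\|G\zeta\|_1$ is $\sqrt n$-Lipschitz, the result follows. □

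Assume now that at most $n/8$ of the $\rho_j$ are below 1, and let $Z$ be the sum of the corresponding eigenspaces of $R$. Let $R'$ vanish on $Z$ and invert $R$ on $Z^\perp$. Then $\|R'\|\le1$ and $R'e=0$.

Fix a subspace $\mathcal E$ of dimension at most $n/8$ whose vectors sum to zero on each pair. Set $\eta=10^{-6}$ and
$$\mathcal V_S=Z+R'(\mathbb R^S+\mathcal E),\qquad \#S\le n/8 .$$
We call an invertible matrix $G$ *spreading* if $\|G\|\le1$ and $\|G\zeta\|_1\ge20\eta\sqrt n\,\|\zeta\|$ on every $\mathcal V_S$. By Lemma 4.2, a random orthogonal matrix is spreading with probability at least $1-8^{-n}$.

**Lemma 4.3.** *Let $G$ be spreading and set $C=RG^{-1}$. Suppose that $x\in\mathbb R^n$, $\xi\in\mathcal E$ and $\gamma\ge0$ satisfy*
$$(Cx+\xi)_i\ge|x_i|+\gamma$$
*outside a set $T$ of at most $10^{-13}k$ indices. Then $x=0$, $\gamma=0$, and $\xi$ has at most $n/16$ nonzero entries.*

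*Proof.* Lemma 4.1 gives $f$ with $\|f\|\le\eta\sqrt n$ and $\|Rf\|\le\eta\sqrt n$. Put
$$w=e-f,\qquad \zeta=G^{-1}x,\qquad y=R\zeta+\xi-\gamma e .$$
The vector $w$ is nonnegative, vanishes on $T$ and is orthogonal to $\xi$. Also $Rw=-Rf$ and $\|x\|\le\|\zeta\|$. Hence
$$\|x\|_1-\eta\sqrt n\,\|\zeta\|\le w^T|x|\le w^Ty\le\eta\sqrt n\,\|\zeta\|-\gamma\, w^Te . \tag{3}$$
The set $S_1=\{i:f_i>1/2\}$ contains $T$ and has at most $4\eta^2n\le n/16$ elements. All the products $w_iy_i$ are nonnegative, so (3) gives
$$\sum_{i\notin S_1}|y_i|\le2\eta\sqrt n\,\|\zeta\| . \tag{4}$$

Suppose that $\zeta\ne0$. Form $S$ by adding to $S_1$ the indices with $|y_i|>32\eta\|\zeta\|/\sqrt n$. By (4), $\#S\le n/8$. Let $\bar y$ agree with $y$ outside $S$ and vanish on $S$. Then $\|\bar y\|^2\le\|\bar y\|_1\|\bar y\|_\infty\le64\eta^2\|\zeta\|^2$, and
$$\zeta-R'\bar y=(\zeta-R'R\zeta)+R'(y-\bar y-\xi)\in\mathcal V_S .$$
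Since $G$ is spreading and $\|R'\bar y\|\le8\eta\|\zeta\|$, we obtain
$$\|x\|_1=\|G\zeta\|_1\ge\big(20\eta(1-8\eta)-8\eta\big)\sqrt n\,\|\zeta\|>2\eta\sqrt n\,\|\zeta\| .$$
This contradicts (3).

Thus $\zeta=x=0$. As $w^Te>0$, (3) forces $\gamma=0$. Then $y=\xi$, and (4) shows that $\xi$ is supported on $S_1$. □

**Theorem 4.4.** *For every list $s$ with $s_1<1$, there is a matrix $A$ with singular values exactly $s$ such that $\nu(A,e)\ge10^{-14}\kappa(s)$. Consequently, (1) holds.*

*Proof.* If more than $N/32$ of the $s_j$ are below 1, take $A=\operatorname{diag}(s)$ and use Remark 3 together with $\kappa(s)\le N$.

Otherwise $N\ge32$. Let $n$ be the power of two in $(N/4,N/2]$, and set $\rho_j^2=(s_j^2-s_1^2)/r$ for $j\le n$. At most $n/8$ of the $\rho_j$ are below 1. The terms of $\kappa(s)$ are nonincreasing, so $k\ge\kappa(s)/4$.

Take $\mathcal E=\{0\}$, an orthogonal spreading matrix $G$, and $C=RG^T$. With $\alpha=s_1$ and $\beta=\sqrt r$, define the $n\times2n$ matrix $F=(\alpha I\ \ \beta C)$. Since $FF^T=\alpha^2I+\beta^2R^2$, its singular values are $s_1,\dots,s_n$.

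Choose an $n\times 2n$ matrix $F'$ whose rows are orthogonal to each other and to those of $F$, with lengths $s_{n+1},\dots,s_{2n}$. Define
$$A=\left[\begin{pmatrix}\alpha I&\beta I\\ \beta I&-\alpha I\end{pmatrix}\begin{pmatrix}F\\F'\end{pmatrix}\right]\oplus\operatorname{diag}(s_{2n+1},\dots,s_N).$$
The first factor is orthogonal, so $A$ has singular values $s$.

Write the unknown as $(x',x,x'')\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{N-2n}$ and take $b=e$. If equations $i$ and $n+i$ both hold, where $i\le n$, adding them with weights $\alpha$ and $\beta$ gives
$$\alpha(x_i'-|x_i'|)+\beta\big((Cx)_i-|x_i|\big)=\alpha+\beta .$$
Hence $(Cx)_i\ge|x_i|+1$. By Lemma 4.3, this inequality fails for more than $10^{-13}k$ indices. Each of them accounts for a distinct violated equation. □

## 5 Complexity on Solvable Problems

The equations of Theorem 4.4 have no solution, so one might hope for a better guarantee on solvable ones. We show that the same threshold then reappears as a computational barrier. In this section the singular values are only bounded below, as in the last assertion of Theorem 3.3.

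We use Håstad's theorem [7] in the following form. Call a 3-CNF formula *far from satisfiable* if every assignment falsifies at least a tenth of its clauses. It is NP-hard to distinguish satisfiable formulas from those that are far from satisfiable.

We first encode an assignment in one real parameter $t$, an idea in the spirit of Pardalos and Vavasis [15]. A *circuit* is a list of gates. Gate $g$ has an output variable $o_g$ and an input $\ell_g$, which is an affine function of $t,o_1,\dots,o_{g-1}$. The gate is *correct* if $o_g=|\ell_g|$. A *test* is an affine function of $(t,o)$.

**Lemma 5.1.** *From a 3-CNF formula with $q$ clauses, one can construct in polynomial time a rational circuit with at most $10q$ gates and with $4q$ tests, such that the following hold.*

*a) If the formula is satisfiable, some $(t,o)$ with $t>0$ makes all gates correct and all tests zero.*

*b) If it is far from satisfiable and all tests are zero, at least $q/10$ gates are incorrect.*

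*Proof.* Let $p\le3q$ be the number of variables, and put $t_1=t-1$. For $j\le p$, give gates $2j-1$ and $2j$ the inputs $3t_j+1$ and $3t_j-1$, and set
$$z_j=(o_{2j-1}-o_{2j})/2,\qquad t_{j+1}=3t_j-2z_j .$$
Represent the literals by $\pm z_j$. For a clause with literals $\lambda_1,\lambda_2,\lambda_3$, add four gates with inputs $\lambda_1,\lambda_2,\lambda_3$ and $\lambda_1+\lambda_2+\lambda_3+1$. Their tests are $o_g-1$ for the first three and $o_g-\ell_g$ for the fourth.

a) Given a satisfying assignment $z^*\in\{\pm1\}^p$, take $t=1+2\sum_jz_j^*3^{-j}>0$ and evaluate all gates correctly. By induction, $t_j=2\sum_{i\ge j}z_i^*3^{j-1-i}$, so $3t_jz_j^*>1$ and $z_j=z_j^*$. All tests then vanish.

b) Declare variable $j$ true when $z_j>0$. If the four gates of a clause are correct, its literals lie in $\{\pm1\}$ and have sum at least $-1$, so the clause is satisfied. Each falsified clause therefore contains an incorrect gate. □

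The subspace $\mathcal E$ in Lemma 4.3 lets us enforce all the tests, even when some equations are violated.

**Theorem 5.2.** *There is a randomized polynomial-time algorithm with the following property. Its input is a 3-CNF formula with $q_0$ clauses and a rational list $s$ of length $N\ge256q_0$ with $s_1<1$. With probability at least $0.9$, it returns rational $A,b$ such that $\sigma_j(A)\ge s_j$ for all $j$ and:*

*a) $\nu(A,b)=0$ if the formula is satisfiable;*

*b) $\nu(A,b)>10^{-15}\kappa(s)$ if it is far from satisfiable.*

*Proof.* *The data.* Let $n$ be the power of two in $(N/8,N/4]$. Repeat all clauses equally often, so that their number $q$ lies in $(n/64,n/32]$. Apply Lemma 5.1, and add gates with input zero until there are $N-2n$ gates.

Let $\mathcal E$ consist of the vectors with $\xi_{2i-1}=-\xi_{2i}=P(i)$ for $i\le n/2$, where $P$ is a polynomial of degree less than $n/8$. Taking the $4q$ tests as the coefficients of $P$ defines an affine map $\xi(t,o)\in\mathcal E$. If $\xi(t,o)$ has at most $n/16$ nonzero entries, then $P$ has more than $n/8$ roots, so all tests vanish.

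Choose positive rationals $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $r/4\le\beta^2\le r/2$. Set $\rho_1=0$. For $2\le j\le n$, let $\rho_j$ be the least positive integer with $\rho_j^2\ge4(s_j^2-s_1^2)/r$. Then $1+\rho_j^2\le8\,(1+(s_j^2-s_1^2)/r)$, and so
$$k\ge\kappa(s)/64,\qquad \alpha^2+\beta^2\rho_j^2\ge s_j^2+r/2 . \tag{5}$$

Sample a rational $G$ with $\|G\|\le1$ within $10^{-5}$ of a uniformly random orthogonal matrix. To do so, orthonormalize a Gaussian matrix in finite precision and shrink it slightly. This succeeds in polynomial time with probability at least $0.99$. By Lemma 4.2, $G$ is spreading with probability at least $0.9$, which we now assume. The matrix $C=RG^{-1}$ satisfies $CC^T\succeq R^2$ and $C^Te=0$.

*The equation.* Let $X=(x',x,x'')$ and $Y=(y',y,y'')$ lie in $\mathbb R^n\times\mathbb R^n\times\mathbb R^{N-2n}$. For parameters $\delta,\varepsilon\in(0,1)$, put
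$$t=y_1',\qquad o_g=\delta^{-g}(y_g''-\delta x_g''),$$
and consider the affine system
$$\begin{aligned}
\alpha x'+\beta Cx&=\alpha y'+\beta y-\varepsilon\beta\,\xi(t,o),\\
\beta C^Tx'-\alpha x+\delta\beta x'&=\delta(\beta y'-\alpha y),\\
x_g''&=\delta y_g''+\delta^g\ell_g\qquad(1\le g\le N-2n).
\end{aligned}\tag{6}$$

The last line determines $x''$ recursively as an affine function of $Y$. Its coefficients are polynomials in $\delta$ that vanish at $0$. Its dependence on $y''$ is triangular, with diagonal $\delta$.

At $\delta=0$, the left sides of the first two lines have matrices $F=(\alpha I\ \ \beta C)$ and $(\beta C^T\ \ {-\alpha I})$. Both have rank $n$, and their row spaces are orthogonal. Hence, for small $\delta$, system (6) takes the form $X=B_{\delta,\varepsilon}Y+d$.

For small $\delta>0$, the matrix $B_{\delta,0}$ is block triangular and invertible. As $\delta\to0$, it tends to the map
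$$Y\mapsto\big(F^\dagger(\alpha y'+\beta y),\,0\big).$$
This limit has rank $n$. By (5), its $j$th largest singular value is at most $(s_j^2+r/2)^{-1/2}$ for every $j\le N$.

Choose $\delta$, and then $\varepsilon$, so small that $B=B_{\delta,\varepsilon}$ is invertible and its $j$th largest singular value is at most $1/s_j$, where $1/0=\infty$. Numbers of polynomial bit length suffice. Indeed, singular values are 1-Lipschitz in the spectral norm, and $B$ is affine in $\varepsilon$. By Cramer's rule, the entries of $B_{\delta,0}$ are rational functions of $\delta$ of polynomial degree and bit length, with no pole at $0$.

Set $A=B^{-1}$ and $b=Ad$. Then $\sigma_j(A)\ge s_j$, and (6) is equivalent to $Y=AX-b$. Under (6), equation $i$ of (AVE) reads $Y_i=|X_i|$. The definition of $o_g$ and the last line of (6) are together equivalent to
$$\delta^g(o_g\pm\ell_g)=(1\mp\delta)(y_g''\pm x_g''). \tag{7}$$
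So equation $2n+g$ holds exactly when gate $g$ is correct.

*Case a).* Take $(t,o)$ from Lemma 5.1. Set $x'=y'=te$ and $x=y=0$, and define $x'',y''$ by (7). Then (6) holds and $Y=|X|$.

*Case b).* Suppose that $X$ violates at most $10^{-13}k$ equations, and put $Y=AX-b$. Whenever equations $i$ and $n+i$ hold, with $i\le n$, the first line of (6) gives $(Cx+\varepsilon\xi)_i\ge|x_i|$. By Lemma 4.3, $\xi$ has at most $n/16$ nonzero entries, so all tests vanish. Lemma 5.1 then gives at least $q/10>n/640>10^{-13}k$ incorrect gates, a contradiction. We conclude by (5). □

**Corollary 5.3.** *For each $N$, let $s^{(N)}$ be a rational list of length $N$ with $s^{(N)}_1<1$, computable in time polynomial in $N$. Consider the solvable rational instances of (AVE) with $\sigma_j(A)\ge s_j^{(N)}$ for all $j$. A point violating at most $2\kappa(s^{(N)})$ equations can be found in polynomial time. Unless NP = RP, no polynomial-time algorithm always finds one violating at most $10^{-15}\kappa(s^{(N)})$.*

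*Proof.* The first assertion is Theorem 3.3. For the second, run such an algorithm, with its time bound, on the output of Theorem 5.2, and count the violated equations. This solves Håstad's problem with bounded error. Thus NP ⊆ BPP, which implies NP = RP by the self-reducibility of satisfiability. □

## 6 An Example with One Zero Singular Value

We made no attempt to optimize the constant in Theorem 4.4. For the simplest singular spectrum, the same ideas give bounds within a factor tending to $\pi/2$ when $\sigma$ and $N/\sigma^2$ grow.

**Proposition 6.1.** *Let $s=(0,\sigma,\dots,\sigma)$ with $\sigma>1$.*

*a) We have $\nu^*(s)\le\lfloor N/\sigma^2\rfloor+1$.*

*b) Equality holds when $N$ is an odd prime and $\sigma=\sqrt N$.*

*c) For every $\epsilon>0$, there is $\sigma_0$ such that $\nu^*(s)\ge(2/\pi-\epsilon)N/\sigma^2$ for all $\sigma\ge\sigma_0$ and all $N$.*

*Proof.* a) Write $AA^T=\sigma^2(I-uu^T)$ with $\|u\|=1$. Delete the $m=\lfloor N/\sigma^2\rfloor+1$ rows with largest $|u_i|$. If any rows remain, they satisfy
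$$A_SA_S^T\succeq\sigma^2(1-\|u_S\|^2)I\succeq(\sigma^2m/N)I\succ I,$$
and Lemma 3.2 applies.

b) Let $A_{ij}$ be the Legendre symbol of $i-j$ modulo $N$. This Jacobsthal matrix has zero diagonal and entries $\pm1$ elsewhere. It satisfies $A^Te=0$ and $AA^T=NI-ee^T$. Take $b=e$. If all equations other than the $i$th held, their sum would give
$$N-1=-(Ax)_i-\sum_{j\ne i}|x_j|\le0 .$$
Hence $\nu(A,e)\ge2$.

c) Since $\nu^*(s)\ge1$, we may assume $N>\sigma^2$. Fix a small $\tau>0$. The unit spheres of the subspaces $\mathbb R^T+\mathbb Re$ with $\#T=\lfloor N/\sigma^2\rfloor$ have $\tau$-nets of total size at most $(3\sigma^2)^{N/\sigma^2}(3/\tau)^{2N/\sigma^2}$.

On the unit sphere of $\mathbb R^N$, the function $\|\cdot\|_1/\sqrt N$ is 1-Lipschitz and has mean at least $\sqrt{2/\pi}$. By Lévy's inequality [12], it falls $\tau$ below its mean with probability at most $2\exp(-c\tau^2N)$, where $c>0$ is absolute. For large $\sigma$, a union bound therefore gives an orthogonal $G$ such that
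$$\|G\zeta\|_1\ge(\sqrt{2/\pi}-2\tau)\sqrt N\,\|\zeta\|$$
on all these subspaces.

Take $A=\sigma(I-ee^T/N)G^T$ and $b=e$. Suppose that $x=G\zeta$ violates exactly the equations in a set $T$ of size $m\le N/\sigma^2$. Then $x\neq0$. Since $e^TA=0$, summing the other equations gives
$$\sum_{i\notin T}|x_i|\le-\sum_{i\in T}(Ax)_i\le\sigma\sqrt m\,\|x\| .$$
On the other hand, $\zeta-|x|/\sigma\in\mathbb R^T+\mathbb Re$. Combining these two facts,
$$\big(\sqrt{2/\pi}-2\tau-2/\sigma\big)\sqrt N\,\|x\|\le\|x\|_1\le(\sigma+1)\sqrt m\,\|x\| .$$
The result follows by taking $\tau$ small and then $\sigma$ large. □

## Conclusion and Perspectives

We determined, up to absolute constants, how many equations of (AVE) may have to be violated for each list of singular values. The answer is zero for $s_1>1$, the multiplicity of $s_1$ for $s_1=1$, and of order $\kappa(s)$ for $s_1<1$. Deleting rows and solving one convex quadratic program attains this order. Methods confined to the complementarity polyhedron cannot always do so.

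The best constants remain open, even in Proposition 6.1. We also do not know whether the gap in Theorem 5.2 can be obtained by a deterministic reduction, or with exactly prescribed singular values. Finally, our estimates concern the worst case, and they do not by themselves explain the single violated equation observed in [1] on general random problems.

## References

[1] L. Abdallah, M. Haddou, and T. Migot. Solving absolute value equation using complementarity and smoothing functions. *Journal of Computational and Applied Mathematics*, 327:196–207, 2018.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

[3] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.

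[4] C. Chen, X. Li, and R.-C. Li. Solutions for underdetermined generalized absolute value equations. arXiv:2405.16172.

[5] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[6] L. Elsner, R. Nabben, and M. Neumann. Orthogonal bases that lead to symmetric nonnegative matrices. *Linear Algebra and Its Applications*, 271:323–343, 1998.

[7] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48:798–859, 2001.

[8] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319.

[9] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.

[10] S. Ketabchi and H. Moosaei. An efficient method for optimal correcting of absolute value equations by minimal changes in the right hand side. *Computers & Mathematics with Applications*, 64:1882–1885, 2012.

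[11] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[12] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[13] O. L. Mangasarian. Absolute value programming. *Computational Optimization and Applications*, 36:43–53, 2007.

[14] O. L. Mangasarian and R. R. Meyer. Absolute value equations. *Linear Algebra and Its Applications*, 419:359–367, 2006.

[15] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

[16] M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187.

[17] G. W. Soules. Constructing symmetric nonnegative matrices. *Linear and Multilinear Algebra*, 13:241–251, 1983.

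[18] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190:83–91, 2012.

[19] S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. *Bulletin de l'Académie Polonaise des Sciences*, 26:691–694, 1978.
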